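# Limits of Safe Planning with Non-Injective Action Bindings

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows a lifted STRIPS domain only through example trajectories can act safely by taking only steps whose outcome the examples determine. The Extended SAM algorithm of Juba, Le, and Stern does this even when several parameters of an action are bound to the same object. However, its output can be exponentially large, and it is optimal only among safe action models. We study how far both aspects can be improved.

First, representing all determined steps of an action with $k$ parameters by STRIPS schemas over the original fluents takes, in the worst case, exactly the Bell number $B_k$ of schemas. Second, we consider safe policies, which may take any step that is sure to be applicable and then branch on its outcome. For fluents of bounded arity and actions of unbounded arity, deciding whether a safe policy reaches the goal in every model consistent with the examples is NEXP-complete. It is even NEXP-hard to distinguish this case from one in which every safe policy succeeds in at most a $2^{-n}$ fraction of those models, on instances of size polynomial in $n$. Two objects in the planning problem and fluents of arity at most one suffice. With bounded fluent arity, the problem drops to PSPACE if the agent cannot branch, or if it binds each object to a bounded number of parameters.

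## 1 Introduction

A classical planner needs a model of the agent's actions. In *safe model-free planning* (Stern and Juba 2017), the agent has only trajectories of earlier executions, and it must not fail. The standard approach is conservative: learn an action model that contains only steps whose outcome is known, and give it to an ordinary planner.

Juba, Le, and Stern (2021) developed this approach for lifted domains. Their SAM algorithm assumes *injective* bindings, in which different parameters of an action receive different objects. Without this assumption, observations are ambiguous. If $A(o,o)$ makes $H(o)$ true, then $A(x,y)$ may add $H(x)$, $H(y)$, or both. Their Extended SAM (E-SAM) algorithm handles this by splitting each action into *proxy actions* whose outcomes are known.

Two questions remain. E-SAM may create exponentially many proxy actions, and it is natural to ask how many are needed. Also, although E-SAM is the strongest safe *action model*, an agent need not predict a step in order to take it safely. Since states are observable, it can take any step that is sure to be applicable, look at the result, and continue accordingly. We call such a strategy a *safe policy*. Recent work suggests that this freedom might be cheap. Percassi, Saetti, and Scala (2026) showed that when executing an uncertain action reveals its effect, planning remains in PSPACE and compiles in polynomial time into classical planning.

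In this work, we answer both questions. The worst-case number of proxy actions over the original fluents is exactly the Bell number of the action's arity (Theorem 1). Our main result is that, for bounded fluent arity and unbounded action arity, the existence of a safe policy that always reaches the goal is NEXP-complete. Approximating the best success rate of a safe policy is NEXP-hard as well (Theorem 2). Thus, unless EXP = NEXP, no polynomial-time translation into propositional classical planning, or even into fully observable nondeterministic (FOND) planning, preserves solvability.

The hardness comes from the fact that a non-injective step is a pooled test. It reveals only whether *some* parameter in a group carries an effect. The agent can therefore receive exponentially many informative positive answers about polynomially many unknown bits, and the choices it makes along the way can spell out an exponentially long proof. Forbidding either branching or large groups brings the problem back to PSPACE (Theorem 3).

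## 2 Background and Problem Definition

### 2.1 Lifted and Grounded Actions

A *signature* lists types, lifted fluents, and lifted actions, each fluent and action having typed parameters. An *atom* is a fluent applied to objects, and a *state* gives every atom a truth value. A grounded action $\langle A,b\rangle$ consists of a lifted action and a type-respecting binding $b$ of its parameters to objects. Its *multiplicity* is the largest number of parameters bound to one object.

A *slot* of $A$ is a fluent applied to parameters of $A$, such as $F(x,y)$. Slots of different actions are distinct, and $L$ is their total number. An *action model* gives each slot a precondition (true, false, or none) and an effect (add, delete, or none). We call the effect part an *effect assignment*.

A grounded action is applicable if $b$ turns every slot that has a precondition into an atom with the required value. The *cell* of an atom $f$ is the set of slots of $A$ that $b$ turns into $f$. After the action, $f$ is:

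- true if its cell contains an add;
- false if its cell contains a delete and no add;
- unchanged otherwise.

Letting adds override deletes is the PDDL convention. Among our lower bounds, only Theorem 4(b) relies on it.

### 2.2 Trajectories and Consistent Models

The agent is given a set $\mathcal T$ of trajectories, each over its own objects. We view them as *triplets* $\langle s,a,s'\rangle$. A model is *consistent* if, for every triplet, it makes $a$ applicable in $s$ and produces $s'$. We assume that some model is consistent and that every lifted action occurs in $\mathcal T$.

Let $\mathrm{pre}_{\mathcal T}$ be the preconditions that SAM learns: a slot is required to have value $u$ if it had value $u$ before every observed execution of its action.

**Observation 1.** *The consistent models are exactly the combinations of a subset of $\mathrm{pre}_{\mathcal T}$ with a consistent effect assignment. The consistent effect assignments form a Cartesian product, with one factor for each pair of a lifted action and a lifted fluent.*

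This holds because a triplet constrains preconditions and effects separately, one cell at a time.

A step is *permitted* if it satisfies $\mathrm{pre}_{\mathcal T}$, or equivalently if it is applicable in every consistent model. A permitted step is *certain* if all consistent models give it the same outcome. An action model that is safe whichever consistent model is real can contain only certain steps, and E-SAM is designed to contain all of them.

### 2.3 Safe Plans and Policies

An *instance* consists of a signature, trajectories $\mathcal T$, a set of objects, an initial state, and a conjunction of goal literals.

**Definition 1 (Safe Policy).** A *policy* maps each history of states and actions to a grounded action or to "stop". It is *safe* if, in its run under every consistent model, each chosen action is applicable. It *succeeds* in a model if it stops in a goal state. Its *value* is the fraction of consistent models in which it succeeds.

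By Observation 1, a policy is safe exactly when it chooses only permitted steps. Its run then depends only on the effect assignment.

The problem **SafePolicy** asks whether an instance has a safe policy of value 1. The problem **SafePlan** asks the same for policies that execute a fixed action sequence. In both problems, fluent arity is bounded by a constant $r\ge1$, while action arity is unrestricted. Hence $L$ and the number $N$ of atoms are polynomial in the input size.

## 3 Conservative Planning in Lifted Domains

### 3.1 What Injective Triplets Determine

We first record why our questions do not arise in the setting of SAM. Aineto and Scala (2024) prove the corresponding fact for grounded domains.

**Observation 2.** *If all bindings in $\mathcal T$ are injective, then every permitted injective step is certain.*

Indeed, each nonempty cell is a single slot. Since the step is permitted, that slot was observed with its present value, and the observation shows its next value.

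Injective triplets also let us specify actions in our constructions. Fix intended preconditions and effects for an action $A$. Its two *teaching triplets* have injective bindings, satisfy the intended preconditions, and follow the intended effects. The atoms of the slots without a precondition are all false before one triplet and all true before the other.

**Lemma 1.** *Suppose $\mathcal T$ contains the teaching triplets of $A$, and all triplets of $A$ follow the intended model. Then $\mathrm{pre}_{\mathcal T}$ gives $A$ its intended preconditions. Every consistent model gives each slot its intended effect, with one exception: a slot whose required value is not meant to change may have either no effect or the* idle *effect that reasserts this value. The statement holds separately for each fluent.*

*Proof.* A slot without a precondition is seen alone in its cell with both values. This excludes a precondition and distinguishes the three effects. A slot with a precondition is seen only with the required value, and the teaching triplets show whether its effect flips that value. ∎

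### 3.2 The Number of Proxy Actions

A *proxy* for $A(x_1,\dots,x_k)$ is a constant-free schema over the original fluents whose parameters include $x_1,\dots,x_k$. Its precondition is a conjunction of literals, equalities, and inequalities, and its effects are unconditional. Executing it means executing $A(x_1,\dots,x_k)$. A set of proxies is *safe* if, over every set of objects, each step it allows is certain and has the outcome it predicts.

Let $B_k=2^{\Theta(k\log k)}$ be the number of partitions of $\{1,\dots,k\}$.

**Theorem 1.**

*(a) For every $\mathcal T$, some safe set of at most $B_k$ proxies contains all certain steps of a given action with $k$ parameters.*

*(b) For every $k$, there are one action with $k$ parameters, $O(k^2)$ unary fluents, $O(k^2)$ triplets, and $B_k$ problems, each solved by one certain step, such that every safe set of proxies solving all these problems has at least $B_k$ members.*

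*Proof.* (a) Fix which parameters are bound to equal objects. This fixes the cells. A step is then certain exactly when $\mathrm{pre}_{\mathcal T}$ holds and each cell has a current value on which all consistent models agree about the next value. This condition is either unsatisfiable or a conjunction of literals. In the latter case, create a proxy with this condition, the equalities and inequalities of the partition, and the effects of any consistent model.

(b) Use fluents $G_i$ for $1\le i\le k$ and $F_{ij}$ for $1\le i\le j\le k$. The triplets are as follows.

1. The binding is injective, and all atoms are true before and after.
2. For each $i\le j$, the binding identifies $x_i$ with $x_j$ and makes no other identification. Each $G_l$ holds only of $b(x_l)$. The only false $F$-atom is $F_{ij}(b(x_i))$, and the only change is that it becomes true.
3. There is one object. All $G$-atoms are true and stay true, and all $F$-atoms change from false to true.

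Then $\mathrm{pre}_{\mathcal T}$ requires exactly $G_1(x_1),\dots,G_k(x_k)$. Consistent models delete nothing and add no $G_l(x_{l'})$ with $l\ne l'$. The only constraint on the adds of $F_{ij}$ is that they include $F_{ij}(x_i)$ or $F_{ij}(x_j)$.

For a partition $\pi$, take its blocks as objects and let $b_\pi(x_i)$ be the block of $i$. In the initial state $s_\pi$, the fluent $G_i$ holds only of $b_\pi(x_i)$, and $F_{ij}(o)$ is false exactly when $o=b_\pi(x_i)=b_\pi(x_j)$. The goal is that all $F$-atoms are true. It fails initially because of $F_{11}$. The only permitted binding is $b_\pi$, and this step is certain and reaches the goal. So some proxy must be applicable in $s_\pi$ under an extension $\hat b_\pi$ of $b_\pi$.

Suppose one proxy serves two different partitions $\pi$ and $\sigma$. Without loss of generality, some $i<j$ share a block in $\pi$ but not in $\sigma$. Take as objects all pairs of a block of $\pi$ and a block of $\sigma$. Let a fluent hold of a pair exactly when it holds of the first component in $s_\pi$. Bind each parameter $y$ of the proxy to $(\hat b_\pi(y),\hat b_\sigma(y))$.

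The proxy's literals and inequalities hold because they hold in the first component. Its equalities hold because they hold in both components. So the proxy is applicable. But $x_i$ and $x_j$ are now bound to different objects, and $F_{ij}$ is false of both. A consistent model whose only add for $F_{ij}$ is $F_{ij}(x_i)$ disagrees with one whose only add is $F_{ij}(x_j)$. The step is not certain, which contradicts safety. ∎

### 3.3 An Example of a Safe Policy

Consider a logistics domain in which Sell$(x)$ is known to require Stocked$(x)$ and to achieve the goal. Deliver$(x,y)$ is known to require only Road$(x,y)$ and to affect only Stocked. We have seen it run between two stocked locations, changing nothing, and once on a loop road, where Deliver$(o,o)$ stocked $o$. Thus it stocks $x$, $y$, or both.

Take two unstocked locations $a$ and $b$ without loop roads. No step is certain, so no safe action model solves the problem. If there are roads in both directions, then Deliver$(a,b)$, Deliver$(b,a)$, Sell$(a)$ is a safe plan. If the only road leads from $a$ to $b$, there is no safe plan. There is still a safe policy of value 1: deliver, look, and sell at a stocked location.

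Safe policies are therefore strictly stronger than safe plans, which are strictly stronger than safe action models.

## 4 Complexity Analysis

**Theorem 2.** *SafePolicy is NEXP-complete. Moreover, for every language $\Lambda\in\mathrm{NEXP}$, there is a polynomial-time map from strings $z$ of length $n$ to instances such that:*

- *if $z\in\Lambda$, some safe policy has value $1$;*
- *if $z\notin\Lambda$, every safe policy has value at most $2^{-n}$.*

*In these instances, the planning problem has two objects, all fluents have arity at most one, and each training triplet identifies at most one pair of parameters. In every consistent model, the goal is reachable by permitted steps.*

Propositional classical planning is in PSPACE (Bylander 1994), and FOND planning is in EXP (Rintanen 2004). This gives the following consequence.

**Corollary 1.** *A polynomial-time, solvability-preserving translation of SafePolicy into propositional classical planning implies NEXP = PSPACE. Such a translation into propositional FOND planning implies NEXP = EXP.*

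We use one external result, the scaled-up PCP theorem (Babai, Fortnow, and Lund 1991; Arora et al. 1998; see Arora and Barak 2009, Theorem 11.8).

> For every $\Lambda\in\mathrm{NEXP}$ there are a constant $q\ge1$, a polynomial $d=d(n)$, and a polynomial-time verifier with the following behavior. On input $z$ and random string $\rho\in\{0,1\}^d$, it computes positions $i_1(\rho),\dots,i_q(\rho)\in\{0,1\}^d$. It reads a proof $\Pi:\{0,1\}^d\to\{0,1\}$ at these positions, and accepts or rejects. If $z\in\Lambda$, some proof is accepted for every $\rho$. Otherwise, every proof is rejected for at least half of the strings $\rho$.

Fix $z$, and put $m=d+q$ and $R=2^{q+2}n$. A *word* is a pair $w=(\rho,t)\in\{0,1\}^m$, where $t\in\{0,1\}^q$. It is *rejecting* if the verifier rejects on randomness $\rho$ and answers $t$. It *contradicts* a pair $(i,v)$ if $i_j(\rho)=i$ and $t_j\ne v$ for some $j$.

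We hide $R$ random words in the unknown effects. We then force the agent to write down a proof for each of them.

### 4.1 Control Actions

There is one type, and the objects are $o_0$ and $o_1$. Static unary fluents Zero and One hold only of $o_0$ and $o_1$, respectively. A *control action* has parameters $y_0,y_1$ and requires Zero$(y_0)$ and One$(y_1)$. It therefore has only one possible binding, which is injective. Through that binding it can test and set any nullary or unary atom.

We put the teaching triplets of every control action in $\mathcal T$. By Lemma 1, these actions behave as intended in all consistent models, since an idle effect on a one-slot cell changes nothing.

As in Bylander (1994), control actions can run a program whose registers are atoms. An instruction sets a register, branches on a register, branches at the agent's choice, or halts. Each instruction has a nullary atom marking it as current, and at most two control actions that execute it and move the mark. Binary counters and polynomial-time subroutines need only polynomially many registers and instructions.

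### 4.2 Probe Actions

For $1\le h\le m$ and $v\in\{0,1\}$, let $S_{h,v}$ be disjoint sets of $m$ parameters each. Let $X$ be their union. We add a unary fluent $H$, a unary fluent $G_x$ for each $x\in X$, and nullary fluents $\mathrm{Call}_1,\dots,\mathrm{Call}_R$. Every control action requires all Call atoms to be false.

For each $\ell\le R$, the *probe action* $Q_\ell$ has parameter set $X$. It requires $\mathrm{Call}_\ell$ and $G_x(x)$ for every $x\in X$. It deletes $\mathrm{Call}_\ell$ and adds $H(x)$ for the parameters $x$ in an unknown set $E_\ell\subseteq X$. Its triplets follow this description and are of two kinds.

1. The two teaching triplets, modified so that all $H$-atoms are true before and after.
2. For every $h$, every $x\in S_{h,0}$, and every $x'\in S_{h,1}$, a triplet that binds $x$ and $x'$ to one object $o$ and is otherwise injective. The only false $H$-atom beforehand is $H(o)$, and it becomes true.

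Each triplet is a one-step trajectory. Call $E\subseteq X$ *admissible* if, for every $h$, it contains $S_{h,0}$ or $S_{h,1}$.

**Lemma 2.** *The preconditions $\mathrm{pre}_{\mathcal T}$ are the intended ones. In every consistent model, permitted steps behave as described, for some admissible $E_1,\dots,E_R$. In a uniformly random consistent model, these sets are independent and uniform among the admissible sets.*

*Proof.* Lemma 1 covers the control actions, and it covers $Q_\ell$ on all fluents other than $H$. The only possible idle effects of $Q_\ell$ are adds of the slots $G_x(x)$. They change nothing, because these atoms are already true and $Q_\ell$ deletes no $G$-slot.

Each $H$-slot of $Q_\ell$ is seen with both values, so it has no precondition. Triplets of the first kind exclude deletes of $H$ and say nothing about adds. Triplets of the second kind say exactly that $E_\ell$ meets every pair $\{x,x'\}$ with $x\in S_{h,0}$ and $x'\in S_{h,1}$. This is equivalent to admissibility. Uniformity and independence follow from Observation 1. ∎

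The atom $H(o_0)$ is initially true and is never deleted. To *probe* a set $Y\subseteq X$ in round $\ell$, the program does three things:

- It makes $G_x$ true only of $o_1$ for $x\in Y$, and true only of $o_0$ for $x\notin Y$.
- It sets $H(o_1)$ to false.
- It sets $\mathrm{Call}_\ell$ to true.

The only permitted step is then $Q_\ell$, with exactly the parameters in $Y$ bound to $o_1$. Afterwards, $H(o_1)$ is true if and only if $Y\cap E_\ell\ne\emptyset$, in which case we say the probe *hits*. Nothing else in the new state depends on the model.

### 4.3 Hiding a Word

Say that $E$ *encodes* a word $w$ if $S_{h,1-w_h}\not\subseteq E$ for every $h$.

The subroutine $\mathrm{Test}(\ell,w)$ goes through all $m^m$ sets that contain one parameter from each $S_{h,1-w_h}$, and probes them in round $\ell$. It answers yes at the first probe that does not hit, and no if all probes hit. Thus it answers yes exactly when $E_\ell$ encodes $w$.

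**Lemma 3.** *An admissible set encodes at most one word. A uniformly random admissible set encodes any given word with probability at least $2^{-m-1}$.*

*Proof.* A set encoding two words that differ at $h$ contains neither $S_{h,0}$ nor $S_{h,1}$, so it is not admissible.

For each $h$, there are $2^{m+1}-1$ admissible choices for $E\cap(S_{h,0}\cup S_{h,1})$, and the choices for different $h$ are independent. Exactly $2^m-1$ of them do not contain $S_{h,1-w_h}$. The probability is therefore

$$
\left(\frac{2^m-1}{2^{m+1}-1}\right)^{m}
=2^{-m}\left(1-\frac1{2^{m+1}-1}\right)^{m}
\ge 2^{-m}\left(1-\frac{m}{2^{m+1}-1}\right)\ge2^{-m-1}.\qquad∎
$$

### 4.4 The Reduction

The control actions run Algorithm 1, starting at its first instruction with all Call atoms false. The goal is the atom that marks line 8 as current. Line 3 is the only place where more than one step is permitted.

**Algorithm 1: The control program**

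```
1  for each round l = 1, ..., R:
2      for each position i in {0,1}^d, in lexicographic order:
3          the agent chooses v in {0,1}
4          for each word w that contradicts (i,v):
5              if Test(l,w): leave round l and go on
6      for each rejecting word w:
7          if Test(l,w): halt without reaching the goal
8  halt in the goal
```

The program, the signature, and $\mathcal T$ can all be written down in time polynomial in $n$.

**Lemma 4.** *If $z\in\Lambda$, one safe policy succeeds for all sets $E_1,\dots,E_R$, admissible or not.*

*Proof.* Let $\Pi$ be a proof that is always accepted. In every round, choose $v=\Pi(i)$ at position $i$.

A rejecting word $(\rho,t)$ must have $t_j\ne\Pi(i_j(\rho))$ for some $j$. It therefore contradicts one of the chosen pairs. If the round reaches line 6, this word has already been tested in line 5 with answer no, and line 7 gives the same answer. So the program never halts in line 7. ∎

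**Lemma 5.** *Let $z\notin\Lambda$, and fix a safe policy. Fix also admissible $E_1,\dots,E_{\ell-1}$ under which the policy reaches round $\ell$. For a uniformly random admissible $E_\ell$, the policy fails to get past round $\ell$ with probability at least $2^{-q-2}$.*

*Proof.* Consider the *reference run* of round $\ell$, in which $E_\ell=X$ and every probe hits. Let $\Pi(i)$ be the policy's choice at position $i$ in this run. If the policy stops before making all its choices, complete $\Pi$ arbitrarily.

For each $\rho$, put

$$w_\rho=\bigl(\rho,\ \Pi(i_1(\rho)),\dots,\Pi(i_q(\rho))\bigr).$$

At least $2^{d-1}$ of these distinct words are rejecting. None of them contradicts any pair $(i,\Pi(i))$, so none is tested in line 5 of the reference run.

Suppose that $E_\ell$ encodes a rejecting word $w_\rho$. By Lemma 3 it encodes no other word, so every probe made while testing another word hits. By induction on the steps, the run agrees with the reference run throughout lines 2–5. In particular, it does not leave the round in line 5. Hence the policy either stops early or reaches the test of $w_\rho$ in line 7, where the program halts. In both cases the goal is not reached.

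By Lemma 3, these events are disjoint for different $\rho$. Their total probability is at least $2^{d-1}2^{-m-1}=2^{-q-2}$. ∎

We can now prove the main theorem.

*Proof of Theorem 2.* If $z\in\Lambda$, Lemma 4 gives a safe policy of value 1. If $z\notin\Lambda$, Lemmas 2 and 5 bound the value of every safe policy by

$$(1-2^{-q-2})^R\le e^{-n}\le2^{-n}.$$

In each individual consistent model the goal is reachable. If $E_\ell$ encodes $(\rho,t)$, choosing $v=1-t_1$ at position $i_1(\rho)$ passes round $\ell$. If $E_\ell$ encodes no word, any choices pass it. The other stated restrictions hold by construction.

It remains to show membership in NEXP. The runs of a safe policy of value 1 form a finite tree. Label each node with its state and the set of consistent effect assignments that lead to it. If a node and one of its descendants have the same label, we can replace the subtree of the former by that of the latter. So we may assume that no label repeats along a path.

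Along a path, the sets of assignments are nonempty and can only shrink. Each path therefore has at most $3^L2^N$ nodes. Different leaves have disjoint sets, so there are at most $3^L$ leaves. A nondeterministic machine can guess this tree and simulate it under every consistent effect assignment in exponential time. ∎

## 5 Plans and Bounded Multiplicity

The reduction uses both branching and bindings of large multiplicity. Unless PSPACE = NEXP, neither can be dropped.

**Theorem 3.** *With bounded fluent arity and arbitrary training bindings, the following problems are PSPACE-complete:*

*(a) SafePlan;*

*(b) SafePolicy when the agent may use only bindings of multiplicity at most a fixed constant $c\ge1$.*

Part (b) covers all domains of bounded action arity.

*Proof.* For hardness, take a propositional STRIPS problem (Bylander 1994) and supply the teaching triplets of its actions. By Lemma 1, the permitted steps are exactly its steps, and all are certain. For membership, note that the consistent effect assignments can be enumerated in polynomial space.

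(a) Fix an action sequence and an atom $f$. Order the slots that have appeared in a cell of $f$ by their most recent such appearance, allowing ties. This order and the initial value determine the current value of $f$ under every effect assignment. If none of these slots has an effect, $f$ has its initial value. Otherwise, consider the most recent slots among those that have an effect. Then $f$ is true exactly when one of them is an add.

The orders for all atoms take polynomial space. A step updates them by moving each cell to the front of its atom's order. We can therefore guess a plan step by step, checking each precondition and the goal under all consistent effect assignments. Savitch's theorem gives membership in PSPACE.

(b) A nonempty cell is determined by an action, a fluent, and at most $r$ sets of at most $c$ parameters. So only polynomially many cells can arise during execution. Let $K$ record which of them have been observed so far, with which value before the step and which value after it. The effect assignments that remain possible are exactly those consistent with $\mathcal T$ and $K$.

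Call a permitted step *routine* if $K$ already contains each of its nonempty cells with its present value. A routine step has one possible outcome and leaves $K$ unchanged. Every outcome of any other permitted step enlarges $K$.

The agent can guarantee success from $(s,K)$ exactly when routine steps lead from $s$ to one of the following:

- a goal state;
- a state with a permitted non-routine step such that success can be guaranteed from each possible outcome $(s',K')$.

This recursion has polynomial depth. At each level we enumerate target states, actions, and remaining effect assignments, and we test reachability by Savitch's algorithm. Each level uses polynomial space. ∎

## 6 Related Work

Our starting point is the work of Stern and Juba (2017) and Juba, Le, and Stern (2021). The latter note that creating proxy actions may take exponential time, and they suggest conformant planning as an alternative. They give no lower bound and do not consider policies. Aineto and Scala (2024) characterize optimal sound models through version spaces, in a grounded formalism. Mordoch et al. (2024) prove sample-complexity lower bounds for safe learning with conditional effects. Our bounds concern representation size and computation, and they need only unconditional effects.

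Nguyen, Kambhampati, and Do (2013) measure the robustness of a plan by the probability that it succeeds in a completion of an incomplete STRIPS model. Our value is a similar measure for policies, with the possible models determined by trajectories.

The closest result for adaptive agents is that of Percassi, Saetti, and Scala (2026). In their setting, executing an action removes the uncertainty about its future occurrences. They prove PSPACE-completeness and give polynomial compilations into FOND and classical planning. Theorem 3(b) is an analogue of their upper bound. Theorem 2 shows that, unless PSPACE = NEXP, this bound does not extend to learned lifted actions, where one execution may reveal only a disjunction of effects.

A hidden action model is a special kind of hidden state in a deterministic POMDP. Littman (1996) and Bonet (2009) study such POMDPs with explicitly listed states. Bonet's NP-hardness proof, adapted from earlier POMDP reductions, hides a clause and lets the agent assign the variables in order. Algorithm 1 scales up that idea. The new part is realizing it in a fully observable domain, where the hidden information consists only of the effects left open by a polynomial set of trajectories. Encoding a bit by two groups is a form of dual-rail encoding. The proof of Theorem 1(b) uses the standard direct-product argument for conjunctive conditions.

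## 7 Relaxing the Assumptions

The training set of Theorem 2 has many non-injective triplets. We used them to control the distribution of the hidden words. The exact decision problem needs much less.

**Theorem 4.** *SafePolicy remains NEXP-hard, with two objects in the planning problem and fluents of arity at most one, in each of the following cases:*

*(a) only one training triplet is non-injective;*

*(b) every training triplet is injective, the agent may use arbitrary bindings, and adds override deletes.*

*Proof.* Take $R=1$. It suffices to implement probes so that every admissible set remains a possible value of $E_1$. Lemma 4 then handles $z\in\Lambda$, since it holds for arbitrary sets. For $z\notin\Lambda$, the proof of Lemma 5 gives each safe policy an admissible set on which it fails.

(a) Replace the triplets of the second kind by one triplet that binds all of $X$ to a single object and changes $H$ from false to true. The $H$-slots still have no preconditions, and the possible sets $E_1$ are exactly the nonempty ones.

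(b) Give $Q_1$ an extra parameter $x_0$. It now also requires One$(x_0)$, $H(x_0)$, and $H(x)$ for all $x\in X$, and it deletes $H(x_0)$. Supply only its two teaching triplets. By Lemma 1, an arbitrary set $E_1\subseteq X$ of parameters may carry idle adds of $H$. An idle add of One$(x_0)$ changes nothing.

Before each probe, let the program set $H(o_1)$ to true instead of false. Since $x_0$ must be bound to $o_1$, the probe deletes $H(o_1)$. This delete is overridden exactly when $Y\cap E_1\ne\emptyset$, so the probe has the same outcome as before. ∎

Thus, under PDDL semantics, Observation 2 needs injectivity during execution as well as in the examples.

Our results have three limits. Theorem 1(b) does not cover encodings with disjunctive preconditions or auxiliary fluents. The gap in Theorem 2 concerns policies that never attempt a possibly inapplicable action, and it weights consistent models uniformly. Finally, Theorems 2 and 4 use actions whose arity grows with the input, as Theorem 3(b) suggests they must.

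## 8 Conclusion and Future Work

We studied two ways to improve E-SAM. Its proxy actions can always be reduced to $B_k$ for an action with $k$ parameters, and in the worst case no further over the original fluents. Its strength can be increased by allowing steps whose outcome is unknown. With bounded fluent arity, this stays within PSPACE for plans and for policies of bounded multiplicity. For unrestricted safe policies, the existence problem is NEXP-complete and the best value is NEXP-hard to approximate.

Two questions remain open. The first is whether the approximation gap persists when all training bindings are injective. The second is whether the PSPACE procedure for bounded multiplicity has a compilation into classical planning that is useful in practice.
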